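# A Short Proof of Local Convergence for COMPASS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the two almost sure local convergence theorems of Hong and Nelson (2006) for the COMPASS algorithm. For finite feasible regions, the hypotheses are a strong law and sample sizes that tend to infinity. For unbounded regions, they are a bounded level set, a growth condition on the sample sizes, and a uniform error bound that is applied, as in the original proof, to the sample means the algorithm computes. A bound for fixed sample sizes is enough when the sample sizes are deterministic or the replications are independent. An example shows that it is not enough when adaptive allocation is combined with arbitrary dependence.

*Subject classifications:* simulation: optimization via simulation; programming, stochastic: convergence of random search.

## 1. Introduction

In discrete optimization via simulation (DOvS), one minimizes a function of integer variables whose values can only be estimated. The COMPASS algorithm of Hong and Nelson (2006) keeps a running average at every solution it has visited. It draws new candidates from the feasible points for which the current sample best is a nearest visited solution. Hong and Nelson give two theorems stating that the sample best is eventually a local minimizer. The first concerns finite feasible regions. The second concerns unbounded regions and contains most of the difficulty.

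This paper proves both by counting only the iterations that discover a new solution. After $n$ such iterations, the search is confined to a cube with $O(n^d)$ lattice points. For infinitely many $n$, all estimates in that cube are then accurate, which places the sample best in a fixed finite set. But a given solution can be the sample best at only finitely many discoveries, for a deterministic reason. Discoveries therefore cease, and local optimality follows by comparing the sample best with its neighbors.

One point about the hypotheses must be made at the outset. For unbounded regions, Hong and Nelson assume an error bound for fixed sample sizes and apply it to the algorithm's sample sizes, which may be random. We use the same inequality and list it explicitly as hypothesis (2). Their stated assumptions suffice without it for deterministic sample sizes with any dependence, and for independent replications with any adaptive allocation. It cannot be dropped altogether, because the theorem would then be false.

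Earlier work is discussed in §2. Finite regions are treated in §3 and unbounded regions in §4, each with one brief lemma proved in the appendix. Section 5, which the two theorems do not need, examines adaptive allocation, and §6 concludes.

## 2. Background

The original proof has two parts. The first shows that the true value of the sample best converges to the least value ever visited. It uses a perturbation inequality for minima, together with conditioning on the final visited set or, for unbounded regions, a Borel–Cantelli sum over growing boxes. The second part shows that all neighbors of a recurring sample best are visited. For unbounded regions, it rotates the coordinates in an irrational direction and argues that the search enters all $2^d$ resulting orthants.

The proof below needs no convergence of objective values, perturbation inequality, conditioning on the final visited set, or rotated coordinates. It keeps two ideas of Hong and Nelson: a union bound over a deterministic box, and the observation that no visited solution can cut off an unvisited neighbor of the sample best. Andradóttir (2006) studies related conditions on simulation effort for countably infinite regions.

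Later work modifies or generalizes the algorithm. Hong (2005) treats coordinate search, and Hong and Nelson (2007) give a framework for locally convergent random search that includes a revised COMPASS. Xu et al. (2010, 2013) develop variants for finite regions, and Fan et al. (2024) survey the area. The 2007 framework is the closest in strategy. As I recall it, it also shows that only finitely many solutions are visited, using a condition that limits sampling while the sample best stays in a bounded set, and I claim no credit for that strategy. My account of the papers from 2005 to 2013, other than the original, rests on their abstracts and on memory. I know of no proof besides the original that addresses Theorem 2 under its own assumptions.

The subsequence argument in Lemma 2 is the usual proof of Dickson's (1913) lemma. The only nontrivial result quoted in proving the two theorems is Lévy's conditional Borel–Cantelli lemma (Williams 1991, §12.15): if events $A_k$ are adapted to a filtration $(\mathcal F_k)$, then almost surely $\sum_k \mathrm P(A_{k+1}\mid\mathcal F_k)=\infty$ implies that infinitely many $A_k$ occur.

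## 3. COMPASS for Fully Constrained Problems

The problem is to minimize $g$ over a nonempty set $\Theta\subset\mathbb Z^d$. Simulation at $x$ produces observations $G_1(x),G_2(x),\ldots$, and $\bar G(x,r)$ denotes the average of the first $r$. No independence is assumed, either within or across solutions. With $\|\cdot\|$ the Euclidean norm, the neighborhoods and the set of local minimizers are

$$\mathcal N(y)=\{z\in\Theta:\|z-y\|=1\},\qquad \mathcal M=\{y\in\Theta: g(y)\le g(z)\text{ for all }z\in\mathcal N(y)\}.$$

The two versions of COMPASS differ only in a search window $\mathcal B_k$, so we describe them together.

**Algorithm (COMPASS).** Fix $x_0\in\Theta$ and $m\ge1$. Start with $k=0$ and the visited set $\mathcal V_0=\{x_0\}$.

*Step 1.* A simulation-allocation rule (SAR), which may use all past information, brings the total number of observations at each $x\in\mathcal V_k$ to $N_k(x)$. Put $\bar G_k(x)=\bar G(x,N_k(x))$.

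*Step 2.* Let the sample best $\hat x_k$ minimize $\bar G_k$ over $\mathcal V_k$, with ties broken at random. Put

$$\mathcal C_k=\{x\in\Theta\cap\mathcal B_k:\ \|x-\hat x_k\|\le\|x-v\|\text{ for all }v\in\mathcal V_k\}.\tag{1}$$

*Step 3.* Draw $m$ points independently and uniformly from $\mathcal C_k$, and add them to $\mathcal V_k$ to form $\mathcal V_{k+1}$. Increase $k$ by one and return to Step 1.

In **Algorithm 1**, $\Theta$ is finite and $\mathcal B_k=\mathbb R^d$. In **Algorithm 2**, $\Theta$ may be unbounded, and $\mathcal B_0$ is a compact axis-parallel box with $x_0$ in its interior. Given margins $\Delta^{(i)}\ge1$, the window $\mathcal B_{k+1}$ is the smallest such box that contains $\mathcal B_k$ and $x+\prod_i[-\Delta^{(i)},\Delta^{(i)}]$ for each point $x$ just drawn. In both versions, write $\mathcal V_\infty=\bigcup_k\mathcal V_k$.

Assumptions and theorems are numbered as in Hong and Nelson (2006).

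**Assumption 1.** *For each $x\in\Theta$, $\bar G(x,r)\to g(x)$ almost surely as $r\to\infty$.*

**Assumption 2.** *$N_k(x)\ge1$ for $x\in\mathcal V_k$, and $N_k(x)\to\infty$ for $x\in\mathcal V_\infty$.*

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathrm P\{\hat x_k\notin\mathcal M\text{ infinitely often}\}=0$.*

The following lemma, proved in the appendix, is the last step for both theorems.

**Lemma 1.** *For either algorithm, the following holds almost surely. If $\mathcal V_\infty$ is finite and $\bar G_k(x)\to g(x)$ for every $x\in\mathcal V_\infty$, then $\hat x_k\in\mathcal M$ for all large $k$.*

**Proof of Theorem 1.** The set $\mathcal V_\infty\subset\Theta$ is finite, and by Assumptions 1 and 2 the estimates on it converge to $g$ almost surely. Apply Lemma 1. □

## 4. COMPASS for Partially Constrained or Unconstrained Problems

For Algorithm 2, the task is to establish the two hypotheses of Lemma 1 from the following assumptions.

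**Assumption 3.** *There is $\epsilon^*>0$ such that each $\epsilon\in(0,\epsilon^*)$ has a threshold $r^*$ with*

$$\mathrm P\{|\bar G(x,r)-g(x)|>\epsilon\}\le\lambda(r,\epsilon)\qquad(x\in\Theta,\ r\ge r^*),$$

*where $\lambda(r,\epsilon)$ decreases to $0$ as $r\to\infty$.*

**Assumption 4.** *There are a compact set $\Pi\ni x_0$ and $\delta>0$ with $g\ge g(x_0)+\delta$ on $\Theta\setminus\Pi$.*

**Assumption 5.** *There is a deterministic sequence $1\le r_0\le r_1\le\cdots$ tending to infinity such that $N_k(x)\ge r_k$ for $x\in\mathcal V_k$, and $k^{d+1}\lambda(r_k,\epsilon)\to0$ for each $\epsilon\in(0,\epsilon^*)$.*

As in the original proof, the constants in Assumption 3 are common to all $x$. In the display following their Equation (12), Hong and Nelson apply that assumption to the estimates $\bar G_k(x)$. We need this only for visited solutions:

$$\mathrm P\{x\in\mathcal V_k,\ |\bar G_k(x)-g(x)|>\epsilon\}\le\lambda(r_k,\epsilon)\qquad(x\in\Theta,\ 0<\epsilon<\epsilon^*,\ r_k\ge r^*).\tag{2}$$

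If $N_k(x)$ equals a deterministic number whenever $x\in\mathcal V_k$, then (2) is immediate from Assumptions 3 and 5. Other SARs are discussed in §5.

**Theorem 2.** *Under Assumptions 3–5 and (2), Algorithm 2 almost surely visits only finitely many solutions, and $\mathrm P\{\hat x_k\notin\mathcal M\text{ infinitely often}\}=0$.*

Call $k$ a *discovery time* if $\mathcal V_{k+1}\ne\mathcal V_k$. The next lemma, also proved in the appendix, involves no probability.

**Lemma 2.** *In every run, each $y\in\Theta$ is the sample best at only finitely many discovery times.*

**Proof of Theorem 2.** Let $E_n(x,\epsilon)$ be the event that, for some $k\ge n$, we have $x\in\mathcal V_k$ and $|\bar G_k(x)-g(x)|>\epsilon$. Summing (2) over $k\ge n$ and using Assumption 5 gives

$$\sup_{x\in\Theta}\mathrm P\{E_n(x,\epsilon)\}=o(n^{-d})\tag{3}$$

for all small $\epsilon>0$, and hence for all $\epsilon>0$. In particular, $\bigcap_nE_n(x,\epsilon)$ is null. Since $\Theta$ is countable, almost surely $\bar G_k(x)\to g(x)$ for every $x\in\mathcal V_\infty$. By Lemma 1, it remains to show that almost surely there are finitely many discovery times.

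Choose $c\ge\max_i\Delta^{(i)}$ with $\mathcal B_0\subset x_0+[-c,c]^d$, and put $Q_n=x_0+[-cn,cn]^d$. This cube contains $O(n^d)$ lattice points, so by (3) the probability of

$$E_n=\bigcup_{x\in Q_n\cap\Theta}E_n(x,\delta/3)$$

tends to $0$. Thus $\bigcap_{n\ge j}E_n$ is null for every $j$, which means that almost surely $E_n$ fails for infinitely many $n$.

Fix such a run, and suppose it has infinitely many discovery times $k_0<k_1<\cdots$. If $\mathcal V_k\subset Q_n$, then $\mathcal V_{k+1}\subset\mathcal B_k\subset Q_{n+1}$. The visited set changes only at discovery times, so induction gives

$$\mathcal V_{k_n}\subset Q_n\quad\text{and}\quad k_n\ge n .$$

Whenever $E_n$ fails, all estimates at time $k=k_n$ are therefore accurate to within $\delta/3$, and

$$g(\hat x_k)\le\bar G_k(\hat x_k)+\delta/3\le\bar G_k(x_0)+\delta/3\le g(x_0)+2\delta/3 .$$

By Assumption 4, $\hat x_{k_n}$ lies in the finite set $\Pi\cap\Theta$ for infinitely many $n$. This contradicts Lemma 2. □

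**Remarks.** 1. The proof uses Assumptions 3 and 5 and inequality (2) only to obtain (3).

2. The original argument requires $\sum_k k^d\lambda(r_k,\epsilon)<\infty$. Assumption 5 does not imply this, as $\lambda(r_k,\epsilon)=1/(k^{d+1}\log k)$ shows. Here Assumption 5 suffices, because we need $E_n$ to fail only infinitely often.

3. The original geometric argument has the search enter every orthant around a recurring sample best, which constraints may prevent. Lemma 2 holds for every $\Theta\subset\mathbb Z^d$.

## 5. Adaptive Simulation-Allocation Rules

An adaptive SAR makes $N_k(x)$ random, and (2) is then no longer automatic. This does no harm for independent replications, but it can destroy convergence for dependent output.

### 5.1. Independent Replications

Set $N_{-1}(x)=0$, and $N_k(x)=0$ for $x\notin\mathcal V_k$. We say that the simulation uses *independent replications* if the following holds for each $x$ and $k$. Given the history through the choice of $N_k(x)$, the unused observations $G_i(x)$, $i>N_{k-1}(x)$, are i.i.d. with a law that depends only on $x$.

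**Proposition 1.** *With independent replications, Assumptions 3–5 alone imply the conclusions of Theorem 2.*

The appendix proves this by verifying (3) with a standard maximal inequality and a doubling argument.

### 5.2. An Example with Dependent Output

**Proposition 2.** *There is an instance satisfying Assumptions 1–5, with dependent observations and an adaptive SAR, in which Algorithm 2 has $\hat x_k\notin\mathcal M$ for all large $k$ with positive probability.*

The construction adapts the textbook moving-block example that separates convergence in probability from almost sure convergence.

**Proof.** Take $\Theta=\{0,1,2,\ldots\}$, $g(x)=x/(x+1)$, $x_0=0$, $m=\Delta^{(1)}=1$ and $\mathcal B_0=[-1,1]$. Then $\mathcal M=\{0\}$, and Assumption 4 holds with $\Pi=\{0\}$ and $\delta=1/2$.

Let $U$ be uniform on $[0,1)$ and let $\xi$ be an independent fair sign. Put $T_x=2^x+\lfloor2^xU\rfloor$ and $L_x=2^{T_x}$. Define

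$$G_i(x)=g(x)-\xi(4+U)s_i(x),\qquad s_i(x)=\begin{cases}1,&L_x<i\le2L_x,\\(-1)^i,&\text{otherwise.}\end{cases}$$

At each $x$, the observations are bounded and identically distributed with mean $g(x)$. The sum $\sum_{i\le r}s_i(x)$ has absolute value at most $1+L_x\mathbf 1\{L_x<r\}$, and it equals $L_x$ for even $r\ge2L_x$. Thus Assumption 1 holds. Since $\mathrm P\{T_x=t\}\le2/t$, there is an absolute constant $C$ with

$$\mathrm E|\bar G(x,r)-g(x)|\le\frac5r\Big(1+\sum_{1\le t<\log_2r}\frac{2^{t+1}}t\Big)\le\frac C{\log r}\qquad(r\ge2).$$

Markov's inequality gives Assumption 3 with $\lambda(r,\epsilon)=C/(\epsilon\log r)$.

Let $h_k=\max\mathcal V_k$, so that $\mathcal V_k=\{0,\ldots,h_k\}$ and $\mathcal B_k=[-1,h_k+1]$. Give every visited solution the sample size

$$N_k=\max\{r_k,2L_{h_k}\},\qquad r_k=2^{2^{\lfloor k/4\rfloor}}.$$

This rule uses only past information, because $N_0=4$ and $U=|G_1(0)|-4$. It satisfies Assumptions 2 and 5.

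Suppose that $\xi=1$ and $h=h_k\ge k/4$. Then $N_k=2L_h$. For $x<h$ we have $L_x\le L_h/2$, so

$$\bar G_k(h)<1-\frac{4+U}2\le-\frac{4+U}4\le\bar G_k(x).$$

Hence $\hat x_k=h_k$ and $\mathcal C_k=\{h_k,h_k+1\}$. Given $\xi=1$, the process $h_k$ therefore counts heads in fair coin tosses until it first falls below $k/4$. With positive probability it never does: a long initial run of heads has positive probability, and by the strong law the later shortfall below slope $1/4$ is almost surely bounded. On that event, $\hat x_k\to\infty$. □

## 6. Conclusions

Under the hypotheses of Theorem 1 or Theorem 2, COMPASS converges because it stops discovering solutions and estimates those it has found consistently. For unbounded regions, discoveries stop by one union bound and one subsequence argument. The assumptions printed in 2006 suffice there for deterministic sample sizes and for independent replications. For adaptive allocation with dependent output, some control of the estimates actually computed, such as (2) or (3), has to be assumed.

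## Appendix

**Proof of Lemma 1.** Given the history through the construction of $\mathcal C_k$, the next draw equals $z$ with probability $\mathbf 1\{z\in\mathcal C_k\}/|\mathcal C_k|$. Apply Lévy's lemma to each of the countably many $z\in\Theta$. Almost surely, if $\sup_k|\mathcal C_k|<\infty$, then every point that lies in infinitely many $\mathcal C_k$ is drawn.

Fix a run with this property that satisfies the hypotheses of the lemma. Then $\sup_k|\mathcal C_k|<\infty$, because either $\Theta$ is finite or the windows stay within a fixed distance of the finite set $\mathcal V_\infty$.

Let $y$ be the sample best infinitely often. It lies in $\mathcal C_k$ at those times, so it is drawn, and from then on $\mathcal N(y)\subset\mathcal B_k$. If some $z\in\mathcal N(y)$ were never visited, then $\|z-y\|=1\le\|z-v\|$ for all $v\in\mathcal V_\infty$. By (1), $z$ would lie in infinitely many $\mathcal C_k$ and would be drawn, a contradiction.

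So each $z\in\mathcal N(y)$ is visited, and $\bar G_k(y)\le\bar G_k(z)$ for infinitely many $k$. In the limit $g(y)\le g(z)$, and thus $y\in\mathcal M$. Since $\mathcal V_\infty$ is finite, from some time onward every sample best is one that recurs infinitely often. □

**Proof of Lemma 2.** Translate so that $y=0$, and suppose the lemma fails. At each successive discovery time with sample best $0$, choose one newly drawn point. This gives nonzero integer vectors $z_1,z_2,\ldots$. For $i<j$, the point $z_i$ has already been visited when $z_j$ is drawn, so (1) gives

$$\|z_j\|\le\|z_j-z_i\|.\tag{4}$$

Every infinite sequence of integers has an infinite subsequence with constant sign and nondecreasing absolute value. Applying this to the $d$ coordinates in turn yields $i<j$ such that each coordinate of $z_i$ lies weakly between $0$ and the same coordinate of $z_j$. As $z_i\ne0$, we get $\|z_j-z_i\|<\|z_j\|$, contrary to (4). □

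**Proof of Proposition 1.** We use Etemadi's inequality (Billingsley 1995, Theorem 22.5): for $a>0$, the partial sums of independent random variables satisfy $\mathrm P\{\max_{s\le t}|S_s|\ge3a\}\le3\max_{s\le t}\mathrm P\{|S_s|\ge a\}$.

Fix $x\in\Theta$ and $\epsilon\in(0,\epsilon^*)$. Write $S_s=\sum_{i\le s}(G_i(x)-g(x))$ and $N_k=N_k(x)$. After rounding up, we may assume that the $r_k$ are integers. For integers $r\ge r^*$ and $s\le2r$, the sum $S_s$ has the law of $S_{r+s}-S_r$. Assumption 3 therefore gives $\mathrm P\{|S_s|>4\epsilon r\}\le2\lambda(r,\epsilon)$, and Etemadi's inequality gives

$$\mathrm P\Big\{\max_{s\le2r}|S_s|\ge15\epsilon r\Big\}\le6\lambda(r,\epsilon).\tag{5}$$

Fix $n$ with $r_n\ge r^*$. Define the nondecreasing sequence $R_k=\max\{N_k,r_k,r_n\}$ and the events

$$F_k=\Big\{\max_{s\le2R_k}|S_{N_{k-1}+s}-S_{N_{k-1}}|\ge15\epsilon R_k\Big\}.$$

Apply (5) conditionally on the history through the choice of $N_k$. Uniformly in $x$,

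$$\mathrm P\Big\{\bigcup_{k\ge0}F_k\Big\}\le6n\lambda(r_n,\epsilon)+6\sum_{k\ge n}\lambda(r_k,\epsilon)=o(n^{-d}).$$

If no $F_k$ occurs, then $|S_{N_k}|\le30\epsilon R_k$ for all $k$, by induction. To see this, let $j\le k$ be the first index with $R_j\ge R_k/2$. Since $N_k\le2R_j$ and $F_j$ fails, $|S_{N_k}-S_{N_{j-1}}|\le15\epsilon R_k$. If $j=0$, then $S_{N_{j-1}}=0$. Otherwise, the induction hypothesis gives $|S_{N_{j-1}}|\le30\epsilon R_{j-1}\le15\epsilon R_k$.

When $k\ge n$ and $x\in\mathcal V_k$, we have $R_k=N_k$. Hence $E_n(x,30\epsilon)\subset\bigcup_kF_k$, which proves (3). By Remark 1, the proof of Theorem 2 applies. □

## References

Andradóttir, S. 2006. Simulation optimization with countably infinite feasible regions: Efficiency and convergence. *ACM Trans. Modeling & Comput. Simulation* **16** 357–374.

Billingsley, P. 1995. *Probability and Measure*, 3rd ed. Wiley, New York.

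Dickson, L. E. 1913. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *Amer. J. Math.* **35** 413–422.

Fan, W., L. J. Hong, G. Jiang, J. Luo. 2024. Review of large-scale simulation optimization. arXiv:2403.15669.

Hong, L. J. 2005. Discrete optimization via simulation using coordinate search. *Proc. 2005 Winter Simulation Conf.*

Hong, L. J., B. L. Nelson. 2006. Discrete optimization via simulation using COMPASS. *Oper. Res.* **54** 115–129.

Hong, L. J., B. L. Nelson. 2007. A framework for locally convergent random-search algorithms for discrete optimization via simulation. *ACM Trans. Modeling & Comput. Simulation* **17**(4).

Williams, D. 1991. *Probability with Martingales*. Cambridge University Press, Cambridge, UK.

Xu, J., B. L. Nelson, L. J. Hong. 2010. Industrial Strength COMPASS: A comprehensive algorithm and software for optimization via simulation. *ACM Trans. Modeling & Comput. Simulation* **20**(1).

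Xu, J., B. L. Nelson, L. J. Hong. 2013. An adaptive hyperbox algorithm for high-dimensional discrete optimization via simulation problems. *INFORMS J. Comput.* **25** 133–146.
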